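# The Value of Delayed Feedback for Platoon Coordination at Highway Bottlenecks with Capacity Drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that holds back vehicle platoons upstream of a bottleneck acts with a delay of $s$ steps, the travel time. This paper determines how much throughput feedback can add, over all policies, when $s$ is large. We use the fluid queuing model of Gao, Xiong, Johansson and Jin. The outflow noise is bounded and i.i.d., with a density and a restricted amplitude, and the uncontrolled traffic is light enough for congestion to be cleared. There are two regimes. If the capacity drop is smaller than the noise amplitude, the gain from feedback is $e^{-\Theta(s)}$. If the drop is larger, and the noise follows a power law at its lower edge, the gain is asymptotic to $K\ell e^{-\ell}$, where $\ell$ is an explicit multiple of $\sqrt{\ln s}$ and $K$ is explicit. It therefore decays more slowly than every power of $s$. In this second regime, a policy whose only feedback is a breakdown alarm attains the optimal gain to leading order.

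## I. Introduction

### A. Motivation and background

Connected and autonomous vehicles (CAVs) can be slowed down upstream so that a bottleneck avoids breakdown and the accompanying drop in capacity. Gao, Xiong, Johansson and Jin [1] proposed a model of this operation with a discontinuous flow function, bounded outflow noise, and a travel time $s$ between the controller and the bottleneck. Their probe-and-release algorithm estimates the flow function and uses an $s$-step predictor to steer the queue to its critical value.

By the time a decision takes effect, the measurement behind it is $s$ steps old. How much is such a measurement worth? In free flow the queue forgets its past geometrically fast, which suggests that the answer is exponentially small in $s$. A breakdown, however, can persist indefinitely, so even late news of it is useful. We show that each effect prevails in part of the parameter space, and we locate the boundary.

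### B. Related work

The closest work is [1]. It gives a sufficient stability condition for one algorithm, and it does not bound what other controllers can achieve. Platoon coordination for throughput was studied earlier in [2], [3], and speed-limit control under capacity drop in [4]. The degradation of standard feedback laws at distant bottlenecks was observed by simulation in [5]. The trade-off between flow and breakdown risk underlies the stochastic capacity concept of [6]. To our knowledge, the dependence of the optimal throughput on the delay has not been determined for such models.

Our question has a counterpart in inventory theory. Constant orders are asymptotically optimal in lost-sales systems with long lead times [7], and Xin and Goldberg [8] proved that their optimality gap decays exponentially. That proof rests on convexity, which a capacity drop destroys. Our result shows that the exponential decay can fail as well.

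We use several classical tools. Lemma 2 is a small-deviation estimate of the type found by de Bruijn [9]; see also Aurzada [10]. We prove it because we need a truncated version. Ladder times and time reversal are as in [11], and Lemma 3 uses the Bernoulli-part decomposition [12].

### C. Our contributions

First, we prove upper bounds on throughput that hold for every policy, including policies that know all model parameters. They therefore apply to predictive and learning-based controllers alike. The main step is to show that no fixed inflow schedule, however irregular, does much better than a constant one.

Second, we construct matching policies and obtain the two regimes of Theorem 1. For a large drop and noise with a power-law edge, the bounds agree in the leading constant. For a small drop, they agree up to the constant in the exponent.

Section II presents the model and a simple policy. Section III states and proves the main result. Section IV applies it to the bottleneck calibrated in [1], and Section V concludes.

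## II. Model Formulation and Policy Design

### A. Demand and capacity models

The model is that of [1], in shorter notation. At step $t$, a mass $A_t\in[0,A_{\max}]$ of non-CAVs and a bounded mass $B_t\ge0$ of CAVs enter the highway. Their means are $\bar A$ and $\bar B$. The noise $\varepsilon_t$ has mean zero and a density $\varphi$ on $[-\bar\varepsilon,\bar\varepsilon]$, with $-\bar\varepsilon$ in its support. The three sequences are i.i.d. and mutually independent.

Let $x_t$ be the queue at the bottleneck, $x^{\rm cl}$ the end of the clean zone, and $H=x^{\rm cl}+d$ the critical value, with $d>0$. The outflow is

$$
F_t=\begin{cases}
x_t, & x_t\le x^{\rm cl},\\
x^{\rm cl}+(\alpha+\varepsilon_t/d)(x_t-x^{\rm cl}), & x^{\rm cl}<x_t\le H,\\
R+\varepsilon_t, & x_t>H.
\end{cases}\tag{1}
$$

Here $0<\alpha<1$. The nominal capacity is $Q=x^{\rm cl}+\alpha d$, and the capacity drop is $\Delta=Q-R>0$. We call time $t$ *congested* if $x_t>H$.

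**Assumption 1.** $\bar\varepsilon\le(1-\alpha)d$, $\ \bar\varepsilon<\alpha d$, and $A_{\max}<\min\{x^{\rm cl},R-\bar\varepsilon\}$.

This assumption is in force throughout. Its first and third conditions are from [1]. The second says that the lower edge of the noise band increases up to $H$. It follows that $0\le F_t\le x_t$ and $F_t\le Q+\varepsilon_t$. Define

$$
\lambda_0=Q-\bar\varepsilon,\qquad \rho=1-\alpha+\bar\varepsilon/d\in(0,1),\qquad \beta=\ln(1/\rho),\qquad \xi_t=\varepsilon_t+\bar\varepsilon\ge 0 .
$$

The next assumption is used only when $\Delta\ge\bar\varepsilon$. Uniform noise satisfies it with $\kappa=1$ and $a=1/(2\bar\varepsilon)$.

**Assumption 2.** There are $a,\kappa>0$ such that $\mathrm P(\xi_t\le v)\sim av^\kappa$ as $v\downarrow0$.

### B. Fluid queuing model with control

The controller keeps a virtual queue $q_t$ of CAVs and releases $b_t\in[0,q_t+B_t]$ of them. Traffic reaches the bottleneck $s$ steps later:

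$$
x_{t+1}=x_t+u_t-F_t,\qquad u_{t+s}=A_t+b_t,\qquad q_{t+1}=q_t+B_t-b_t. \tag{2}
$$

A policy may use the whole past, the current demands, all model parameters, and independent randomization. At time $t$, the inflows $u_t,\dots,u_{t+s-1}$ are already fixed, and $\varepsilon_t,\varepsilon_{t+1},\dots$ are independent of the past.

The *road count* is $x_t+u_t+\dots+u_{t+s-1}$. Let $M_t$ be the road count plus $q_t$. As in [1], the system is *stable* if $\limsup_{t} t^{-1}\sum_{i<t}\mathrm EM_i$ is bounded by a constant independent of the initial state. Fix the law of $A_t$, and define the maximum throughput

$$
\lambda^*(s)=\sup\{\bar A+\bar B:\ \text{some policy is stable for some bounded law of $B_t$ with mean $\bar B$}\}.
$$

Our lower bounds on $\lambda^*(s)$ hold for every bounded law of $B_t$ with the relevant mean. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $s$, the state, or the inflows.

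With $e_t=x_t-H$, equations (1) and (2) give

$$
e_{t+1}=u_t-\lambda_0+\begin{cases}
\rho\max\{e_t,-d\}-(1+e_t/d)_+\,\xi_t, & e_t\le0,\\
e_t+\Delta-\xi_t, & e_t>0.
\end{cases}\tag{3}
$$

A state is *clear* if $x_t\le x^{\rm cl}$ and $u_t,\dots,u_{t+s-1}\le A_{\max}$. By Assumption 1, setting $b=0$ preserves a clear state. It also clears a road count $M$ within $C(s+M)$ steps, because once the released CAVs have arrived, the queue falls at a fixed positive rate until it is in the clean zone. We call this a *flush*.

The baseline is a constant cap $r\ge A_{\max}$ on $A_t+b_t$, for which $q_{t+1}=(q_t+A_t+B_t-r)_+$. If $r<R$, a congested queue has negative drift. If $r\le\lambda_0$, then by (3) a clear road never becomes congested. Hence, after an initial flush, a cap stabilizes every demand below $\max\{R,\lambda_0\}$ without feedback.

### C. Meter-and-reset policy

A *cycle* is a release rule that starts from any clear state, releases a bounded number of CAVs, and ends in a clear state at a bounded stopping time $T\ge1$. It has *yield* $r$ if $\mathrm E\sum_{t<T}(A_t+b_t-r)\ge0$ from every clear state. The following lemma is proved in the Appendix.

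**Lemma 1.**

(a) If a cycle with yield $r$ exists, every demand with $\bar A+\bar B<r$ can be stabilized.

(b) If $\limsup_t t^{-1}\sum_{i<t}\mathrm EF_i\le r$ for all policies and demands, then $\lambda^*(s)\le r$.

The *meter-and-reset* policy repeats the following cycle whenever enough CAVs are waiting. It has parameters $\delta>0$ and $N$.

1. Keep $A_t+b_t=\lambda_0+\delta$ until congestion is observed or $N$ steps have passed.
2. Flush for a fixed number $Cs$ of steps.

The road count at the end of the first phase is $O(s)$, so this flush suffices. The only feedback used is whether $x_t>H$.

## III. Throughput Analysis

Under Assumption 2, let

$$
\ell=\sqrt{\frac{2\beta}{\kappa}\ln s},\qquad
K=\frac{(1-\rho)\,\kappa}{e\,\beta}\;\rho^{1/\kappa-1/2}\,\bigl(a\,\Gamma(\kappa+1)\bigr)^{-1/\kappa}.
$$

**Theorem 1.** Suppose that Assumption 1 holds.

(i) If $\Delta>\bar\varepsilon$ and Assumption 2 holds, then as $s\to\infty$,
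$$\lambda^*(s)=Q-\bar\varepsilon+(1+o(1))\,K\ell e^{-\ell}.$$
The meter-and-reset policy, with suitable parameters, attains this expansion.

(ii) If $\Delta=\bar\varepsilon$ and Assumption 2 holds, then $\lambda^*(s)-R=\Theta(\ell e^{-\ell})$.

(iii) If $\Delta<\bar\varepsilon$, then for all large $s$,
$$e^{-Cs}\le\lambda^*(s)-R\le e^{-cs}.$$

In each case the limit is the baseline $\max\{R,\lambda_0\}$. A policy without feedback has its inflows fixed arbitrarily far ahead, given the initial state, the demands and its randomization. The upper bounds below therefore apply to it with $s\to\infty$. So the baseline is optimal without feedback, and the theorem measures exactly what feedback adds.

The two regimes can be understood as follows. With a large drop, the inflow $\lambda_0+\delta$ causes a breakdown only after about $\ln(1/\delta)$ consecutive nearly worst noise values. This has probability $\exp(-\Theta(\ln^2(1/\delta)))$, and each breakdown costs order $s$ vehicles. Balancing gain against risk gives (i). With a small drop, beating $R$ requires steering the queue into the band below $H$ where the mean outflow exceeds $R$. After $s$ steps of noise, the controller can do so profitably only with an exponentially thin tail of the queue distribution.

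Sections III-A and III-B prove (i) and (ii). Sections III-C and III-D prove (iii).

### A. Large drop: lower bound

Let $Z_m=\sum_{j<m}\rho^j\xi_j$ and $Z=Z_\infty$. Put

$$c_*=\ln(\kappa/\beta)-1+\beta/2-\kappa^{-1}\ln\bigl(a\Gamma(\kappa+1)\bigr).$$

**Lemma 2.** Let $L=\ln(1/y)$ and fix $M>0$. As $y\downarrow0$, uniformly in $L/\beta-M\ln L\le m\le\infty$,
$$-\ln\mathrm P(Z_m\le y)=\frac{\kappa}{2\beta}(L+\ln L+c_*)^2+o(L).$$

The proof is in the Appendix. Define
$$z=\frac{K\ell e^{-\ell}}{1-\rho}=\ell e^{-\ell+c_*-\beta/\kappa},$$
so that $z=s^{-o(1)}$. If $y=(\theta+o(1))z$ for a fixed $\theta>0$, then $L+\ln L+c_*=\ell+\beta/\kappa-\ln\theta+o(1)$. Hence, for $m$ as in the lemma,

$$
s\,\mathrm P(Z_m\le y)=z^{\,1-(\kappa/\beta)\ln\theta+o(1)}. \tag{4}
$$

Fix $\theta<1$, and run the meter-and-reset cycle with $\delta=(1-\rho)\theta z$. Suppose that $t$ is the first congested time. Let $r<t$ be the last time with $e_r<-d/\ell$. It exists because the cycle starts clear.

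By (3), $e_{r+1}\le-\rho d/\ell+\delta$, and $e_{i+1}\le\rho e_i-(1-1/\ell)\xi_i+\delta$ for $r<i<t$. Therefore

$$
0<e_t\le\theta z-\rho^{t-r}d/\ell-(1-1/\ell)\sum_{j=0}^{t-r-2}\rho^j\xi_{t-1-j}.
$$

This forces
$$t-r-1\ge m:=\lfloor\beta^{-1}\ln(d/(\ell\theta z))\rfloor-1
\quad\text{and}\quad
\sum_{j<m}\rho^j\xi_{t-1-j}\le\frac{\theta z}{1-1/\ell}.$$
So the first congestion occurs at any given time with probability at most $\pi:=\mathrm P(Z_m\le\theta z/(1-1/\ell))$. By (4), $s\pi=o(z)$.

Take $N=\lfloor1/(2\pi)\rfloor$. The first phase lasts $N$ steps with probability at least $1/2$, so its mean length is at least $c/\pi$. The flush lasts $Cs$ steps. The cycle thus has yield $\lambda_0+\delta-C s\pi=\lambda_0+(1-\rho)\theta z-o(z)$. Applying Lemma 1(a) and letting $\theta\uparrow1$ slowly gives the lower bounds in (i) and (ii). ∎

### B. Large drop: upper bound

Condition on the past at the start of a window of $s$ steps, and call that time $0$. The initial queue and $u_0,\dots,u_{s-1}$ are then deterministic but arbitrary. By Lemma 1(b), it suffices to bound the mean outflow in the window uniformly over them.

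Let $\theta'=e^{3\beta/\kappa}$. We use levels $z_t=\theta_tz$, chosen as follows.

- In case (i), fix $\theta\in(1,\theta')$. Set $\theta_t=\theta$ for *early* times $t<s-s/\ell$, and $\theta_t=\theta'$ for the remaining *late* times.
- In case (ii), all times are late.

We will prove that

$$
G:=\sum_{t<s}\bigl(F_t-\lambda_0-(1-\rho)z_t\bigr)\quad\text{satisfies}\quad \mathrm EG\le o(sz). \tag{5}
$$

This gives the upper bound in (ii) and, on letting $\theta\downarrow1$, the upper bound in (i).

**1) A Lyapunov function adapted to the schedule.** Filter the inflow by $g_0=-H$ and $g_{t+1}=\rho g_t+u_t-\lambda_0$. Then $g_t\ge-C_0$, where $C_0=H/(1-\rho)$.

Put $w_t=e_t-g_t$. We have $w_0\ge0$, and (3) gives $w_{t+1}\ge\rho w_t-\xi_t$. Thus

$$
w_t\ge-\sum_{j<t}\rho^j\xi_{t-1-j}\ge-C_1,\qquad C_1=2\bar\varepsilon/(1-\rho). \tag{6}
$$

Define the deterministic sequences

$$
U_t=(1-\rho)\sum_{i<t}(g_i-z_i),\qquad \underline U_t=\min_{t\le i\le s}U_i,\qquad \omega_t=\underline U_{t+1}-\underline U_t\ge0,
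$$

and let $X_t=w_t-U_t+\underline U_t\le w_t$. From (2),

$$
X_{t+1}-X_t=\omega_t+\lambda_0+(1-\rho)z_t-F_t. \tag{7}
$$

Call $\tau$ an *anchor* if $\omega_\tau>0$. At an anchor $U_\tau=\underline U_\tau$, and consequently

$$
X_\tau=w_\tau,\qquad g_\tau\ge z_\tau+\omega_\tau,\qquad \sum_{i=\tau}^{t-1}g_i\ge0\quad(\tau<t\le s). \tag{8}
$$

If $X_t>C_0$, then $e_t=w_t+g_t>0$, so $t$ is congested. In that case the increment (7) is at least $\omega_t+\mu-\varepsilon_t$, where
$$\mu=\lambda_0-R+(1-\rho)z.$$
Note that $\mu\ge(1-\rho)z$, and that $\mu\ge c$ in case (i).

Let $\Psi_t=\max\{X_t,C_0\}$. Since $X_s=w_s\ge-C_1$, summing (7) gives
$$G\le C+\sum_{t<s}(\omega_t-\Psi_{t+1}+\Psi_t).$$
When $X_t>C_0$, the summand has conditional mean at most $-\mu$. When $X_t\le C_0$, it is at most $\omega_t$. At an anchor it is then also at most $C$, because $X_{t+1}\ge\omega_t-C_1-Q-\bar\varepsilon$.

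Let $\sigma$ be one plus the last $t\le s$ with $X_t\le C_0$, and $\sigma=0$ if there is no such $t$. We obtain

$$
\mathrm EG\le C+\sum_{\tau\text{ anchor}}\min\{\omega_\tau,C\}\,\mathrm P(X_\tau\le C_0)-\mu\,\mathrm E(s-\sigma)_+ . \tag{9}
$$

**2) Returns are rare.** Let $p$ be the probability that all partial sums of the variables $\mu-\varepsilon_i$ are nonnegative. The running maximum of this walk grows at rate $\mu$, and each record raises it by at most $\mu+\bar\varepsilon$. By time reversal, the limiting probability of a record is at most $p$. Hence $p\ge\mu/(\mu+\bar\varepsilon)\ge c\mu$.

Each time $X$ enters $(C_0,\infty)$, it stays there until time $s$ with conditional probability at least $p$. So the mean number of exits from this set is at most $1/p$.

Choose $m=O(\ell)$ with $\rho^mC_1<z^2$. Each exit accounts for at most $m$ times $\tau$ with $X_\tau\le C_0<X_{\tau-m}$. At a cost of $Cm/\mu$ in (9), we may therefore discard the anchors $\tau<m$ and replace $\mathrm P(X_\tau\le C_0)$ by $\mathrm P(X_{\tau-m}\le C_0)$.

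**3) Every anchor risks a lasting breakdown.** For an anchor $\tau\ge m$, let $y_\tau=\min\{g_\tau,\Delta/4\}$. For large $s$, we have $y_\tau\ge z_\tau$. Let $k=2j$ be a constant chosen below. Define $E_\tau$ as the intersection of three independent events:

- $\sum_{i<m}\rho^i\xi_{\tau-1-i}\le(1-z)y_\tau$;
- $\xi_i\le\Delta/(4k)$ for $\tau\le i<\tau+k$;
- all partial sums of $\mu-\varepsilon_i$, starting from $i=\tau+k$, are nonnegative.

We claim that $\sigma\le\tau+k$ on $E_\tau$. This is trivial if $\tau+k>s$, so assume otherwise.

By (6) and the choice of $m$, we have $w_\tau>-y_\tau$. Thus $\tau$ is congested and $X_\tau>-\Delta/4$. By (7) and the bound $F_t\le Q+\varepsilon_t$,
$$X_{t+1}-X_t\ge\Delta\mathbf 1\{e_t>0\}-\xi_t .$$
It follows that $w_t\ge X_t\ge\Delta/2$ for $\tau<t\le\tau+k$. It also follows that $X_{\tau+k}\ge(J-\tfrac12)\Delta$, where $J$ counts the congested times in $[\tau,\tau+k)$.

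It remains to show that $J$ is large. By (8),
$$\sum_{t=\tau}^{\tau+j-1}e_t\ \ge\ \sum_{t=\tau}^{\tau+j-1}w_t\ \ge\ (j-2)\Delta/2 .$$
Suppose $J\le j$. Each $t\in[\tau,\tau+j)$ is then followed within $J$ steps by an uncongested time, or is one itself, so $e_t\le J(Q+\bar\varepsilon)$. At most $J$ of these $e_t$ are positive, whence $J^2(Q+\bar\varepsilon)\ge(j-2)\Delta/2$.

In either case, a large enough constant $j$ ensures $X_{\tau+k}>C_0$. The third event keeps $X$ above $C_0$ afterwards, which proves the claim.

**4) Comparing gain and risk.** We have $\mathrm P(E_\tau)\ge c\mu\,\mathrm P(Z\le(1-z)y_\tau)$. By (8), $\min\{\omega_\tau,C\}\le C'y_\tau$. Lemma 2 gives
$$\sup_{z_\tau\le y\le\Delta/4}\frac{y}{\mathrm P(Z\le(1-z)y)}\le z^{o(1)}\frac{z_\tau}{\mathrm P(Z\le z_\tau)},$$
because $\frac{\kappa}{2\beta}(L+\ln L+c_*)^2-L$ is eventually increasing in $L$. With (4), this yields

$$
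\min\{\omega_\tau,C\}\le\Lambda_\tau\mathrm P(E_\tau),\qquad \Lambda_\tau=\mu^{-1}s\,z^{(\kappa/\beta)\ln\theta_\tau+o(1)},
$$

where the $o(1)$ is uniform.

The event $E_\tau$ is independent of $X_{\tau-m}$. By the claim,
$$\mathrm P(X_{\tau-m}\le C_0)\,\mathrm P(E_\tau)\le\mathrm P(\tau-m<\sigma\le\tau+k).$$
Inserting this in (9),

$$
\mathrm EG\le\frac{Cm}{\mu}+\mathrm E\Bigl[\sum_{\substack{\tau\text{ anchor}\\ \sigma-k\le\tau<\sigma+m}}\Lambda_\tau-\mu(s-\sigma)_+\Bigr].
$$

The inner sum has at most $m+k$ terms. Early terms occur only in case (i), and they total at most $(m+k)sz^{c}=o(s/\ell)$. If one is present, then $\mu(s-\sigma)\ge c(s/\ell-k)$, which outweighs them. Late terms total at most $(m+k)\mu^{-1}sz^{3+o(1)}=o(sz)$. Finally, $m/\mu\le C\ell/z=o(sz)$. This proves (5), and with it parts (i) and (ii). ∎

### C. Small drop: upper bound

We need the following estimate, which is proved in the Appendix.

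**Lemma 3.** Let $\Sigma$ be a sum of $m$ noise terms, or the negative of such a sum. Let $V$ be independent of $\Sigma$, and let $h\ge1$. Then
$$\mathrm P(\Sigma\ge V)\le2\,\mathrm P(\Sigma\ge V+h)+Ce^{-cm/h^2}\,\mathrm P(V\le m\bar\varepsilon).$$

Assume $\Delta<\bar\varepsilon$. Put $D=R+\bar\varepsilon>2\bar\varepsilon$ and $H'=H+D$. First fix a horizon $n$, an initial queue, and deterministic inflows. Define the *free walk* and the *excess outflow*

$$W_t=\sum_{i<t}(u_i-R-\varepsilon_i),\qquad\gamma_t=F_t-R-\varepsilon_t .$$

The walk falls by at most $D$ per step. The excess lies in $[-D,\Delta]$ and vanishes at congested times. For $r\le t$,

$$
x_t=x_r+W_t-W_r-\sum_{i=r}^{t-1}\gamma_i\ \le\ \max\Bigl\{x_r+W_t-W_r,\ H'+W_t-\min_{r\le i\le t}W_i\Bigr\}. \tag{10}
$$

The inequality follows by applying the identity from the last uncongested time in $[r,t)$, if there is one.

Call $r\in[0,n]$ a *ladder time* if $W_r=\min_{r\le t\le n}W_t$. Call it a *low* ladder time if also $x_r\le H'$.

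**Lemma 4.** The mean number of low ladder times is at most $C$, uniformly in $n$, $x_0$ and the inflows.

*Proof.* Define
$$p_r=\mathrm P(x_r\le H'),\qquad \phi_r(h)=\mathrm P\Bigl(\min_{r\le t\le n}W_t\ge W_r-h\Bigr),\qquad \Phi(h)=\sum_{r\le n}p_r\phi_r(h).$$
Then $\Phi(h)\le n+1$. By independence of past and future noise, the mean in question is $\Phi(0)$.

Given $r$ and $m$, let $\Sigma=\varepsilon_r+\dots+\varepsilon_{r+m-1}$ and write
$$\min_{r+m\le t\le n}W_t-W_r=V-\Sigma .$$
Here $V$ depends only on the noise from time $r+m$ on, and $V=+\infty$ if $r+m>n$. Since $W$ falls by at most $D$ per step and $D>2\bar\varepsilon$,

$$
\mathrm P(V\ge-h-m\bar\varepsilon)\le\phi_r(h+Dm). \tag{11}
$$

*Step 1: $\Phi$ grows at most polynomially.* Lemma 3 and (11) give
$$\phi_r(h)\le\mathrm P(V-\Sigma\ge-h)\le2\,\mathrm P(V\ge\Sigma)+Ce^{-cm/h^2}\phi_r(h+Dm).$$
If $x_r\le H'$ and $V\ge\Sigma$, then the first minimizer of $W$ on $[r,n]$ lies in $[r,r+m)$. By (10), it is a low ladder time. Multiplying by $p_r$ and summing over $r$ therefore yields
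$$\Phi(h)\le2m\,\Phi(0)+Ce^{-cm/h^2}\Phi(h+Dm).$$
Take $m=\lceil h^3\rceil$, and let $\Theta=\sup_{h\ge h_0}\Phi(h)/h^3$, which is finite. Then $\Theta\le4\Phi(0)+\Theta\sup_{h\ge h_0}Ch^6e^{-ch}$. For a large constant $h_0$, this gives

$$
\Phi(h)\le8h^3\,\Phi(0)\qquad(h\ge h_0). \tag{12}
$$

*Step 2: low ladder times risk permanent congestion.* Let $\eta=(\bar\varepsilon-\Delta)/4$ and $\pi_0=\mathrm P(\xi_0\le\eta)>0$. At a ladder time, $V\ge\Sigma$. Split according to whether $\Sigma\ge-\eta m$. Hoeffding's inequality and (11) give
$$\phi_r(0)\le\mathrm P(V\ge-\eta m)+e^{-cm}\phi_r(Dm).$$
Let $\mathcal B_r$ be the event that $V\ge-\eta m$ and $\xi_i\le\eta$ for all $r\le i<r+m$. Its probability is $\pi_0^m\,\mathrm P(V\ge-\eta m)$.

On $\mathcal B_r$, we have $W_t-W_r\ge(\Delta+2\eta)m$ for all $t\in[r+m,n]$. If $2\eta m>H'$, induction on the identity in (10) shows that $x_t\ge2\eta m>H'$ for all these $t$. So on $\{x_r\le H'\}\cap\mathcal B_r$, the last time with $x_t\le H'$ lies in $[r,r+m)$. At most $m$ of these events can occur together, so $\sum_rp_r\mathrm P(\mathcal B_r)\le m$.

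Combining this with (12),
$$\Phi(0)\le m\pi_0^{-m}+8D^3m^3e^{-cm}\,\Phi(0).$$
A large constant $m$ completes the proof. ∎

Now let
$$G=\sum_{t<n}\gamma_t,\qquad\Pi=\Bigl(H-x_0-\min_{t\le n}W_t\Bigr)_+,\qquad\mathcal T=\Bigl\{x_0+\min_{t\le n}W_t\le H\Bigr\}.$$
By (10), $\mathcal T$ is the event that some time $t\le n$ is uncongested.

**Lemma 5.** There are a constant $C_2\ge1$ and a random variable $Y\ge0$ such that
$$-\Pi-D\le G\le Y-\Pi,\qquad\mathrm EY\le C_2\,\mathrm P(\mathcal T).$$

*Proof.* The lower bound is (10) with $r=0$ and $t=n$. Outside $\mathcal T$, we have $G=\Pi=0$.

On $\mathcal T$, cut $[0,n]$ at the ladder times, the last of which is $n$. The first one, $r_0$, minimizes $W$. The excess before it is $x_0+W_{r_0}-x_{r_0}\le H-\Pi$.

Let $r<r'$ be consecutive ladder times. Then $W_i\ge W_{r'}\ge W_r$ for all $i>r$. There are three cases for the excess on $[r,r')$.

- If $x_r>H$, all later times are congested, and the excess is zero.
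- If $x_r\le H$ and $W_{r'}-W_r>H+\Delta$, all times after $r$ are congested, and the excess is at most $\Delta$.
- Otherwise, the excess is $x_r+W_{r'}-W_r-x_{r'}\le2H+\Delta$.

We may therefore take $Y=H\mathbf 1_{\mathcal T}+(2H+\Delta)\mathcal N$, where $\mathcal N$ counts the uncongested ladder times. Lemma 4, applied from the first uncongested time, gives $\mathrm E\mathcal N\le C\,\mathrm P(\mathcal T)$. ∎

We now consider an arbitrary policy. Cut time into windows of length $n=\lfloor s/2\rfloor$, and define $G_j,\Pi_j,\mathcal T_j,Y_j$ for window $j$. At the start of window $j$, the inflows of windows $j$ and $j+1$ are fixed. Let
$$\widetilde W=\min_{(j+1)n\le t\le(j+2)n}\bigl(x_{jn}+W_t-W_{jn}\bigr).$$
Then $\mathcal T_{j+1}=\{\widetilde W-G_j\le H\}$ and $\Pi_{j+1}=(H-\widetilde W+G_j)_+$.

Given the past, $\widetilde W$ is an independent variable minus the sum of the noise in window $j$. Put $M=5C_2$, and apply Lemma 3 with $h=2M+D$:

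$$
\begin{aligned}
\mathrm P(\mathcal T_{j+1})&\le\mathrm P(Y_j>M)+\mathrm P(\widetilde W\le H+M)\\
&\le\tfrac15\mathrm P(\mathcal T_j)+2\,\mathrm P(\widetilde W\le H-D-M)+Ce^{-cn}.
\end{aligned}
$$

On the last event, Lemma 5 gives $\Pi_{j+1}\ge D+M+G_j\ge M-\Pi_j$. Its probability is therefore at most $\mathrm E(\Pi_j+\Pi_{j+1})/M$. Summing over $N$ windows and rearranging,

$$C_2\sum_{j<N}\mathrm P(\mathcal T_j)\le C+\sum_{j<N}\mathrm E\Pi_j+CNe^{-cn}.$$

By Lemma 5, $\sum_{j<N}\mathrm EG_j\le C+CNe^{-cn}$. The long-run mean outflow is thus at most $R+Ce^{-cn}$, and Lemma 1(b) gives the upper bound in (iii). ∎

### D. Small drop: lower bound

Let $\nu=R-\bar\varepsilon-A_{\max}>0$. Under the inflow $A_{\max}$, the free walk falls by between $\nu$ and $D$ per step. Put $L_0=H+Ds$ and $n=\lceil(L_0+D)/\nu\rceil$, so that $s+1<n\le Cs$. Call a state *ready* if $x\in(L_0,L_0+D]$ and all $s$ pending inflows equal $A_{\max}$.

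Let $\Sigma=\varepsilon_0+\dots+\varepsilon_{n-1}$. For a constant $\vartheta$ chosen below, let $y$ maximize $e^{\vartheta y}\mathrm P(\Sigma\ge y)$ over $[-n\bar\varepsilon,n\bar\varepsilon]$. With $O=\Sigma-y$, maximality gives

$$
\mathrm P(O\ge v)\le e^{-\vartheta v}\,\mathrm P(O\ge0)\quad(v\ge0),\qquad\mathrm P(O\ge0)\ge e^{-2\vartheta n\bar\varepsilon}. \tag{13}
$$

A *round* starts from a ready state at time $0$. It uses the inflow $A_{\max}$ at all times except two:

$$u_s=A_{\max}+H+y-x_0+n(R-A_{\max}),\qquad u_n=L_0+2D.$$

Both values lie in $[A_{\max},Cs]$, and $u_s$ is known at time $0$, so they can be implemented. After time $n$ the queue exceeds $L_0+D$, and it descends to a ready state within $Cs$ steps. This ends the round.

Only the times in $[s+1,n]$ can be uncongested. On that interval,
$$x_0+W_t\ge H-O+(n-t)\nu,$$
with equality at $t=n$. Let $d_1=\min\{\nu,d,\Delta/2\}$. There are three cases for the excess of the round.

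- If $O<0$, every time is congested, and the excess is zero.
- If $0\le O<d_1$, only time $n$ is uncongested, and $x_n=H-O$. The conditional mean excess is $\Delta-\alpha O\ge\Delta/2$.
- If $jd_1\le O<(j+1)d_1$ with $j\ge1$, at most $j+1$ times are uncongested. The excess is at least $-D(j+1)$.

By (13), the mean excess of a round is at least

$$\mathrm P(O\ge0)\Bigl[\tfrac\Delta2(1-e^{-\vartheta d_1})-D\sum_{j\ge1}(j+1)e^{-\vartheta jd_1}\Bigr]\ge\tfrac\Delta4e^{-2\vartheta n\bar\varepsilon},$$

provided that the constant $\vartheta$ is large.

To form a cycle, start from a clear state and send one batch $L_0+2D$, followed by the inflow $A_{\max}$ until the state is ready. Then perform $N$ rounds and flush. The duration $T$ is at most $CNs$, the steps outside the rounds number $O(s)$, and a clear road holds $O(s)$ vehicles. Conservation of vehicles and Wald's identity give

$$\mathrm E\sum_{t<T}(A_t+b_t)\ge R\,\mathrm ET+N\tfrac\Delta4e^{-2\vartheta n\bar\varepsilon}-Cs.$$

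For large $N$, the cycle has yield $R+e^{-Cs}$. Lemma 1(a) completes the proof of Theorem 1. ∎

## IV. Application to a Calibrated Bottleneck

The interchange calibrated in [1] has $\alpha=0.65$, $x^{\rm cl}=9$, $Q=14$, $R=10.5$, $\bar\varepsilon=2$, $A_{\max}=5.4$ and $s=7$, in vehicles and ten-second steps. Assumption 1 holds, with $\rho=0.61$. Since $\Delta=3.5>\bar\varepsilon$, this bottleneck is in the large-drop regime.

The baseline throughput is $12$ veh/step. The throughput threshold in [1] is $10.77$, although that figure concerns a controller that must also estimate the parameters.

If the noise is taken to be uniform, then $K\approx0.91$, and the leading term in Theorem 1(i) is as follows.

| Delay $s$ (steps) | 7 | 70 | 700 |
|---|---|---|---|
| $K\ell e^{-\ell}$ (veh/step) | 0.31 | 0.24 | 0.18 |

The table illustrates how slowly the leading term decays. The theorem gives no error bound at these finite delays.

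## V. Concluding Remarks

In the model studied here, the value of delayed feedback is governed by a comparison between the capacity drop and the noise amplitude. For a small drop, the value is exponentially small in the delay. For a large drop and noise with a power-law edge, it decays more slowly than any power. In that regime a breakdown alarm captures it to leading order, so predicting the queue can improve only lower-order terms of the throughput.

The constant in the exponent of Theorem 1(iii) and the leading constant in the boundary case (ii) remain open. The policies constructed here are tuned with known parameters, and the analysis relies on bounded, independent noise.

## Appendix

### A. Proof of Lemma 1

(a) Flush the initial state. Afterwards, run the cycle if $q$ is at least the largest number of CAVs that the cycle can release. Otherwise set $b=0$ for one step. Let $q^{(k)}$ be the virtual queue at the $k$th such decision.

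By Wald's identity, the mean change of $q$ over a cycle is at most $(\bar A+\bar B-r)\,\mathrm ET\le\bar A+\bar B-r<0$. The changes are bounded. So there are $c',C'>0$, independent of the initial state, such that
$$\mathrm E\bigl[(q^{(k+1)})^2-(q^{(k)})^2\mid\text{past}\bigr]\le-c'q^{(k)}+C'.$$
Summing gives $\limsup_n n^{-1}\sum_{k<n}\mathrm Eq^{(k)}\le C'/c'$. The time between decisions is at least one and is bounded. During that time, $M_t$ exceeds $q^{(k)}$ by a bounded amount. Stability follows.

(b) We have $\mathrm EM_t=M_0+t(\bar A+\bar B)-\sum_{i<t}\mathrm EF_i$. This grows linearly if $\bar A+\bar B>r$. ∎

### B. Proof of Lemma 2

Let $m_1=\lfloor L/\beta-M\ln L\rfloor$. Since $Z_{m_1}\le Z_m\le Z$, it suffices to bound $\mathrm P(Z_{m_1}\le y)$ from above and $\mathrm P(Z\le y)$ from below.

The event $Z_{m_1}\le y$ involves only values $\xi_j\le y\rho^{-m_1}$, and this bound tends to zero. On that range, the distribution function of $\xi_j$ is $(a+o(1))v^\kappa$. Convolution of distribution functions is monotone in each factor, so the Dirichlet integral gives

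$$\mathrm P(Z_{m_1}\le y)=\frac{\bigl[(a+o(1))\Gamma(\kappa+1)y^\kappa\bigr]^{m_1}\rho^{-\kappa m_1(m_1-1)/2}}{\Gamma(\kappa m_1+1)}.$$

By Stirling's formula, the negative logarithm is
$$\frac{\kappa}{2\beta}L^2+\frac\kappa\beta L(\ln L+c_*)+o(L).$$
This is the claimed expression.

For the lower bound, choose $m_2=m_1+O(\ln L)$ such that $\sum_{j\ge m_2}\rho^j\xi_j\le y/L^2$ surely. Require $Z_{m_1}\le y(1-1/L)$, and require $\rho^j\xi_j\le y/L^2$ for $m_1\le j<m_2$. For large $L$, these conditions imply $Z\le y$. The first has the probability computed above, up to a factor $e^{o(L)}$. Each of the others has probability at least $L^{-O(1)}$, so together they cost a factor $e^{-O(\ln^2L)}$. ∎

### C. Proof of Lemma 3

The argument is the same for both signs. Translation is continuous in $L^1$, so for some $d_0>0$ the function $\psi(v)=\frac12\min\{\varphi(v),\varphi(v+d_0)\}$ has positive integral. Also $\varphi(v)\ge\psi(v)+\psi(v-d_0)$. Hence each noise term is, with a fixed positive probability, a random variable plus $d_0$ times an independent fair bit.

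Condition on everything except these bits. Then $\Sigma$ is a constant plus $d_0I$, where $I$ is binomial with parameters $J$ and $1/2$. Moreover, $J\ge cm$ except with probability $e^{-cm}$.

Let $k=\lceil h/d_0\rceil\le Ch$. If $i\ge0$ and $i+k\le J/2+J/(16k)$, then
$$\frac{\mathrm P(I=i)}{\mathrm P(I=i+k)}\le\Bigl(\frac{8k+1}{8k-1}\Bigr)^k\le2 .$$
By Hoeffding's inequality, the remaining values of $i$ have total probability at most $Ce^{-cJ/k^2}$. Thus, for every real $v$,
$$\mathrm P(\Sigma\ge v)\le2\,\mathrm P(\Sigma\ge v+h)+Ce^{-cm/h^2}.$$
The left side vanishes when $v>m\bar\varepsilon$. Integrating over the law of $V$ proves the lemma. ∎

## References

[1] Y. Gao, X. Xiong, K. H. Johansson, and L. Jin, "Probe-and-release coordination of platoons at highway bottlenecks with unknown parameters," arXiv:2511.06026, 2025.

[2] L. Jin, M. Čičić, K. H. Johansson, and S. Amin, "Analysis and design of vehicle platooning operations on mixed-traffic highways," arXiv:2002.08164, 2020.

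[3] M. Čičić, L. Jin, and K. H. Johansson, "Coordinating vehicle platoons for highway bottleneck decongestion and throughput improvement," arXiv:1907.13049, 2019.

[4] H.-Y. Jin and W.-L. Jin, "Control of a lane-drop bottleneck through variable speed limits," arXiv:1310.2658, 2013.

[5] Y. Wang, A. Schieferstein, and M. Papageorgiou, "Local ramp metering in the presence of a distant downstream bottleneck," *Transportation Research Board 86th Annual Meeting*, 2007.

[6] W. Brilon, J. Geistefeldt, and M. Regler, "Reliability of freeway traffic flow: A stochastic concept of capacity," *Proc. 16th Int. Symp. Transportation and Traffic Theory*, 2005.

[7] D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, and M. S. Squillante, "Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times," *Math. Oper. Res.*, vol. 41, 2016.

[8] L. Xin and D. A. Goldberg, "Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models," *Oper. Res.*, vol. 64, 2016.

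[9] N. G. de Bruijn, "On Mahler's partition problem," *Indag. Math.*, vol. 10, 1948.

[10] F. Aurzada, "A short note on small deviations of sequences of i.i.d. random variables with exponentially decreasing weights," arXiv:0711.2576, 2007.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[12] D. R. McDonald, "On local limit theorem for integer-valued random variables," *Theory Probab. Appl.*, vol. 24, 1979.
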